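# Latent Covariate Shift with Gaussian Noise: Minimax Rates for Generic Multi-Source Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Under latent covariate shift, Liu et al. (2025) identify the latent content variable from $2\ell+1$ domains, where $\ell$ is the latent dimension, and argue that prediction therefore transfers to the target. We determine how far this guarantee can be made quantitative. We consider binary labels, Gaussian latent variables with $\ell\ge2$, and known Gaussian observation noise. The invertible mixing and the label function have $\alpha$ bounded derivatives.

For $\ell\ge3$ and almost every choice of a target and $2\ell+1$ sources, the minimax excess target risk with $N$ samples per domain has order exactly $(\log N)^{-3\alpha/2}$. More generally, for $k\ge2$ and almost every choice of a target and $m$ sources with
$$\binom{\ell+k-1}{\ell}+\ell\le m\le\binom{\ell+k}{\ell}-2,$$
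it has order exactly $(\log N)^{-\alpha(k+1)/2}$. The lower bound holds even if the learner is given the true mixing and all latent distributions. The upper bound is attained without knowing either, provided the domain parameters lie in a known compact set. With target labels, the same problem has a nearly parametric rate.

## 1 Introduction

In multi-source domain adaptation (MSDA), a learner receives labeled data from several source domains and must classify in a target domain where it sees only inputs. Some part of the joint distribution has to be shared for this to be possible.

Latent covariate shift (LCS), proposed by Liu et al. (2025), shares the conditional law of the label $y$ given a latent content variable $z_c$. The input $x$ is an invertible mixture of content and style, plus noise. Their Proposition 4.2 identifies $z_c$ from $2\ell+1$ sufficiently different domains. Their Remark 4.3 concludes that the learned conditional law generalizes to the target.

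These statements concern exact distributions, and the observation noise matters once samples are finite. Without noise, $z_c$ is a function of $x$, so LCS is ordinary covariate shift. With noise, a classifier must average the shared law over the posterior of $z_c$ given $x$, and that posterior changes with the domain. A feature of the label function may cancel in every source and survive in the target.

We construct such features and prove that they are, in order of magnitude, the worst possible. Put
$$D_k=\binom{\ell+k}{\ell},$$
the number of partial derivatives of order at most $k$ in $\ell$ variables. In the Gaussian, $\alpha$-smooth model of Section 3, the following hold for almost all domain parameters.

- With $m\le D_k-2$ sources, every learner has worst-case excess risk at least of order $(\log N)^{-\alpha(k+1)/2}$. This remains true if the representation is known exactly and the label depends on one latent coordinate.
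- With $m\ge D_{k-1}+\ell$ sources, a minimum-distance learner attains that order. For $k=1$, one source suffices.

The two bounds match except at $\ell+1$ values of $m$ around each $D_k$. At $k=2$, the sufficient count is exactly the $2\ell+1$ of Liu et al. Improving the resulting rate takes about $\ell^2/2$ sources, and no fixed number of generic sources gives a polynomial rate.

## 2 Related Work

**Identifiability for domain adaptation.** The closest work is Liu et al. (2025), whose argument builds on Khemakhem et al. (2020). Kong et al. (2022), Li et al. (2023) and Ng et al. (2025) identify latent blocks or target distributions under other causal structures. These are population results. Our lower bound grants the learner the true representation, so a stronger identifiability theorem cannot avoid it.

**Finite-sample transfer.** Kpotufe and Martinet (2021) give minimax rates under observed covariate shift. Jiao et al. (2026) obtain polynomial rates for importance weighting in a learned latent space. In both works, $p(y\mid x)$ is shared across domains, which generally fails in noisy LCS. Lee et al. (2026) give finite-sample guarantees for learning causal representations, whereas we study target prediction.

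**Errors in variables.** Logarithmic rates for recovering a regression function under Gaussian measurement error are due to Fan and Truong (1993). Hiding a signal at high frequency is standard in that literature. Prediction can be much easier than recovery, as Carroll et al. (2009) show when training and future measurement errors differ. Here the error law stays fixed and the latent law changes. The new points are that prediction itself becomes logarithmically hard, and that the number of domains determines the exponent.

We also borrow Le Cam's two-point method (see Tsybakov, 2009) and the product form of the bias in doubly robust estimation (Robins et al., 1994). The dimension count in Lemma A.1 is the classical proof of the Ore property for polynomial differential operators. Gromov (1986) uses similar counts for underdetermined equations.

## 3 The Latent Causal Model and Its Target Risk

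Index the sources by $u=1,\dots,m$, with $m\ge1$, and the target by $u=0$. In domain $u$, the latent noise $n=(n_c,n_s)\in\mathbb R^\ell$, $\ell\ge2$, has the Gaussian density
$$p_u(n)\propto\exp(\eta_u\cdot T(n)),\qquad T(n)=(n_i,n_i^2)_{i\le\ell}.$$
The content block $n_c$ contains $n_1$. We call $\eta=(\eta_0,\dots,\eta_m)$ the *design*. The observations are
$$x=F(n)+\varepsilon,\qquad y\in\{-1,1\},\qquad \mathbb E[y\mid n,\varepsilon]=b(n_c).\tag{1}$$
Here $\varepsilon\sim\mathcal N(0,\sigma^2I_\ell)$ is independent of $n$, and $\sigma>0$ is fixed and known. Its density is $\varphi$.

In the notation of Liu et al., $F=\mathbf f\circ\mathbf g$, where $\mathbf g$ is the invertible causal map from $n$ to $(z_c,z_s)$. Any such $\mathbf g$ is compatible with a given $F$, by taking $\mathbf f=F\circ\mathbf g^{-1}$.

**The model class.** Fix an integer $\alpha\ge1$ and a constant $B\ge2$. Let $\mathcal M$ consist of the pairs $(F,b)$ such that:

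- $F$ is a $C^\alpha$ diffeomorphism of $\mathbb R^\ell$ with $|F(0)|\le B$;
- $b$ is $C^\alpha$ with values in $[-1,1]$;
- all partial derivatives of $F$, $F^{-1}$ and $b$ of orders $1,\dots,\alpha$ are bounded by $B$.

Assumptions (i) and (ii) of Liu et al., on the noise and on bijectivity, then hold. Their assumption (iii), imposed on the sources, is:

> **(A)** The vectors $\eta_1,\dots,\eta_m$ affinely span $\mathbb R^{2\ell}$.

**The risk.** Write $\Phi_\#\mu$ for the image of a signed density $\mu$ under a map $\Phi$. Put
$$q_u=F_\#p_u,\qquad g=b\circ F^{-1},\qquad \tau_u=\varphi*(gq_u).$$
The density of $(x,y)$ in domain $u$ is $(\varphi*q_u+y\tau_u)/2$. A classifier $f$ therefore exceeds the target Bayes error by
$$\mathcal E(f)=\tfrac12\int(|\tau_0|-f\tau_0).\tag{2}$$
The learner sees $N$ labeled samples from each source and $N$ unlabeled target samples, all independent. Define
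$$R_N(\eta)=\inf_{\hat f}\ \sup_{(F,b)\in\mathcal M}\mathbb E\,\mathcal E(\hat f),$$
where the learner may depend on $\eta$. All rates are for $N\to\infty$ with $\eta,\ell,m,\alpha,B,\sigma$ fixed.

## 4 Minimax Analysis

### 4.1 Known Representation: The Lower Bound

**Proposition 4.1.** *Let $k\ge1$ and $m\le D_k-2$. Suppose that no two sources have the same law of $(n_2,\dots,n_\ell)$. For almost every target parameter $\eta_0$, there is $c>0$ such that, for all large $N$,*
$$R_N(\eta)\ge c\,(\log N)^{-\alpha(k+1)/2}.$$
*The bound holds even if the learner is given $F$ and the exact law of $x$ in every domain, and knows that $b$ depends only on $n_1$.*

In particular, the target can be arbitrarily close to a source, with a bounded density ratio.

**Proof sketch.** We find a differential operator $L$ of order at most $k$ that annihilates every source density but not the target density. We cut latent space into slabs of width about $\delta$ along $n_1$. On these slabs, the label function takes values of order $\pm\delta^\alpha$, and $F$ moves points by order $\delta^\alpha$. The movements implement a finite-difference version of $L$.

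The target retains a signal of order $\delta^{\alpha(k+1)}$. A fixed-point correction reduces every source signal to $e^{-c/\delta^2}$. For $\delta\asymp(\log N)^{-1/2}$, the data cannot distinguish $b$ from $-b$. Appendix A.1 gives the proof.

**Intuition.** Each source imposes one linear constraint on the $D_k$ coefficients of $L$. Conservation of mass within each slab imposes one more. The mixing can move mass in style directions, so the count involves the full dimension $\ell$ even when the content is one-dimensional.

### 4.2 Unknown Representation: The Upper Bound

The relevant notion of variability is the following.

> **(V$_k$)** At every $n\in\mathbb R^\ell$, the vectors $(\partial^\gamma p_u(n))_{|\gamma|<k}$, $u=1,\dots,m$, span $\mathbb R^{D_{k-1}}$.

Condition (V$_2$) is a first-order sufficient-change condition of the kind used by Li et al. (2023).

**Proposition 4.2.** *Let $\Theta$ be a compact set of designs. There is a learner, depending only on $\Theta,\alpha,B,\sigma$, with the following property. Let $\eta\in\Theta$, and suppose either that $k=1$, or that $k\ge2$ and $\eta$ satisfies (A) and (V$_k$). Then, for all large $N$,*
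$$\sup_{(F,b)\in\mathcal M}\mathbb E\,\mathcal E(\hat f)\le C\,(\log N)^{-\alpha(k+1)/2}.$$
*The constant $C$ may depend on $\eta$, $\Theta$ and $k$.*

**Proof sketch.** Two models that fit the data have nearly equal local moments at scale $\delta\asymp(\log N)^{-1/2}$. This forces their label functions and density ratios to agree to order $\delta^\alpha$. Under (V$_k$), a local linear combination of source densities reproduces the target density to order $\delta^{\alpha k}$. An induction shows that the same combination works for both models. The difference between their target signals is then a product of these two errors. Appendix A.2 gives the proof.

### 4.3 The Exact Rate

**Proposition 4.3.** *Suppose that $k=1$ and $m\le\ell-1$, or that $k\ge2$ and $D_{k-1}+\ell\le m\le D_k-2$. For almost every design,*
$$R_N(\eta)\asymp(\log N)^{-\alpha(k+1)/2}.$$
*In particular, if $\ell\ge3$ and $m=2\ell+1$, then almost every design satisfies (A) and has $R_N(\eta)\asymp(\log N)^{-3\alpha/2}$.*

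The proof is in Appendix A.3. For $\ell=10$ and $\alpha=1$, the result reads:

| Number of generic sources | Minimax excess risk |
|---|---|
| 1 to 9 | $(\log N)^{-1}$ |
| 21 to 64 | $(\log N)^{-3/2}$ |
| 76 to 284 | $(\log N)^{-2}$ |
| 296 to 999 | $(\log N)^{-5/2}$ |

**Remark 4.4.** The slow rate is a cost of adaptation. Given $N$ target labels, invert the empirical Fourier transform of $\tau_0$ on $|\xi|\le\sqrt{\log N}/\sigma$. By Plancherel's identity, the mean squared $L^2$ error is $O((\log N)^{\ell/2}/N)$. Restrict the estimate to a ball of radius $C\sqrt{\log N}$ and apply Cauchy–Schwarz. Its sign has expected excess risk $O((\log N)^{\ell/2}/\sqrt N)$, uniformly over $\mathcal M$.

## 5 Learning at the Optimal Rate

Set $\delta^{-2}=(\log N)/(2\sigma^2)$. The *signature* of a model $(\eta,F,b)$ is the list of Fourier transforms of
$$q_0,\ q_1,\dots,q_m,\ gq_1,\dots,gq_m,$$
viewed as a vector-valued element of $L^2(\{|\xi|\le1/\delta\})$. Estimate it by the sample means of $e^{\sigma^2|\xi|^2/2}e^{-i\xi\cdot x}$ and $e^{\sigma^2|\xi|^2/2}ye^{-i\xi\cdot x}$ in the appropriate domains.

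Fix a sequence of models in $\Theta\times\mathcal M$ whose signatures are dense among all such signatures. Choose the first one whose distance to the estimate is within $1/N$ of the infimum. Output its target Bayes classifier, $\hat f=\operatorname{sign}\hat\tau_0$. The procedure does not use $k$.

## 6 Further Discussion

### 6.1 What Additional Domains Provide

One source already gives consistent target prediction, by Proposition 4.2 with $k=1$. More sources help by reproducing more derivatives of the target density. In the ranges of Proposition 4.3, revealing the representation to the learner does not change the order of the risk.

### 6.2 Limitations

For $D_k-1\le m\le D_k+\ell-1$, our upper and lower exponents differ by $\alpha/2$, and we do not determine the rate. These values of $m$ have density zero.

The lower bound is a minimax statement. Its hard models vary with $N$ and have weak label signal. Margin conditions or parametric restrictions may give faster rates, and the result does not conflict with the experiments of Liu et al. The upper bound uses known Gaussian noise, and we make no claim about computational efficiency.

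## 7 Conclusion

In the smooth Gaussian LCS model with $\ell\ge3$, the $2\ell+1$ generic sources that identify the content variable give excess target risk of order $(\log N)^{-3\alpha/2}$, and no learner does better in the worst case. The exponent then rises in steps of $\alpha/2$ as the number of sources passes the binomial coefficients $D_k$. Each step is located to within $\ell+1$ domains.

## References

- Carroll, Delaigle and Hall (2009). Nonparametric prediction in measurement error models. *JASA* 104, 993–1003.
- Fan and Truong (1993). Nonparametric regression with errors in variables. *Annals of Statistics* 21.
- Gromov (1986). *Partial Differential Relations*. Springer.
- Hörmander (1958). On the division of distributions by polynomials. *Arkiv för Matematik* 3.
- Jiao, Kang, Xiang, Yang and Zhou (2026). Latent-space importance weighting under covariate shift. arXiv:2610.15571.
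- Khemakhem, Kingma, Monti and Hyvärinen (2020). Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*.
- Kong et al. (2022). Partial identifiability for domain adaptation. *ICML*; arXiv:2306.06510.
- Kpotufe and Martinet (2021). Marginal singularity and the benefits of labels in covariate-shift. *Annals of Statistics* 49.
- Lee, Jin and Aragam (2026). Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.
- Li et al. (2023). Subspace identification for multi-source domain adaptation. *NeurIPS*.
- Liu et al. (2025). Latent covariate shift: Unlocking partial identifiability for multi-source domain adaptation. *TMLR*; arXiv:2208.14161.
- Ng et al. (2025). A general representation-based approach to multi-source domain adaptation. *ICML*; arXiv:2604.23790.
- Robins, Rotnitzky and Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89.
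- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

## Appendix

Throughout, $\delta$ is small and the positive constants $c,C$ do not depend on it. A quantity is *negligible* if it is $O(\delta^r)$ for every $r$. Other notation is local to each subsection.

For a Gaussian density $p$ with natural parameter $\eta_*$, write
$$\partial^\gamma p(n)=H_\gamma(n;\eta_*)\,p(n).$$
Each $H_\gamma$ is a polynomial. As a polynomial in the linear natural parameters, its leading term is their $\gamma$-th monomial. Hence:

> **(H)** For each fixed $n$, the polynomials $H_\gamma(n;\cdot)$ are linearly independent.

### A.1 The Proof of Proposition 4.1

We begin with two lemmas.

**Lemma A.1.** *Let $m\le D_k-2$. For almost every $\eta_0$ and every box $\Omega$ with nonempty interior, there are smooth functions $c_\gamma$, compactly supported in that interior, such that*
$$Lp=\sum_{1\le|\gamma|\le k}(-\partial)^\gamma(c_\gamma p)$$
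*satisfies $Lp_1=\dots=Lp_m=0$ and $Lp_0\not\equiv0$.*

*Proof.* The equations $\sum_{|\gamma|\le k}e_\gamma(n)H_\gamma(n;\eta_u)=0$, for $u=1,\dots,m$, have a nonzero solution in rational functions because $m<D_k$. Clearing denominators gives a nonzero operator $L_1$ of order at most $k$, with polynomial coefficients, that annihilates all sources. By (H), $L_1p_0\not\equiv0$ for almost every $\eta_0$. Since $m+1<D_k$, there is likewise a nonzero $L_2$ that annihilates all of $p_0,\dots,p_m$.

Differential operators with polynomial coefficients have no zero divisors. Those of total degree at most $r$ in $(n,\partial)$ form a space of dimension $\binom{r+2\ell}{2\ell}$. Let stars denote formal adjoints. The linear map
$$(A_1,A_2)\mapsto L_1^*A_1+L_2^*A_2$$
raises the degree by a bounded amount. For large $r$, its domain thus has larger dimension than its range. Take a nonzero pair in its kernel. Then $A_1\ne0$, since otherwise $L_2^*A_2=0$.

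Choose a smooth $\chi$, compactly supported inside $\Omega$, with $A_1\chi\not\equiv0$. Set
$$Lp=(A_1\chi)\,L_1p+(A_2\chi)\,L_2p.$$
Then $L^*1=0$, so $L$ has the stated form. It annihilates the sources. Finally, $Lp_0=(A_1\chi)L_1p_0\not\equiv0$, because $L_1p_0$ is a nonzero polynomial times a Gaussian. ∎

Write points of $\mathbb R^\ell$ as $v=(t,s)$ with $t\in\mathbb R$, and let $\mathcal F$ be the Fourier transform in $t$. A function $Y$ depending on $\delta$ is *moderate* if $|Y(v)|\le\delta^{-C}e^{-c|v|^2}$. It is *small on* $E\subset\mathbb R$ if
$$\sup_{\xi\in E,\ s}|\mathcal FY(\xi,s)|\le Ce^{-c/\delta^2}.$$

**Lemma A.2.** *Let $Y$ be moderate.*

*(a) If $Y$ is small on $E$, its product with a fixed Gaussian in $t$ is small on the set of points at distance at least $1/(8\delta)$ from $\mathbb R\setminus E$.*

*(b) If $Y$ is small on $|\xi|\ge3/(4\delta)$, and $G$ is smooth and $2\pi$-periodic with mean zero, then $G(t/\delta)Y$ is small on $|\xi|\le1/(8\delta)$. This is uniform over translates of $G$.*

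*(c) If $Y$ is small on $|\xi|\le1/(8\delta)$, then $\|\varphi*Y\|_1$ and $\|\varphi*\partial_iY\|_1$ are at most $Ce^{-c/\delta^2}$.*

*Proof.* We have $|\mathcal FY|\le\delta^{-C}$. In (a), the transform is convolved with a Gaussian, whose mass beyond $1/(8\delta)$ is $O(e^{-c/\delta^2})$. In (b), it becomes an absolutely summable combination of its translates by $l/\delta$, for integers $l\neq0$.

For (c), first convolve in $t$ with the one-dimensional Gaussian or its derivative. Fourier inversion bounds the result by $Ce^{-c/\delta^2}$. Moderateness bounds it by $\delta^{-C}e^{-c|v|^2}$. The geometric mean of these bounds has integral $O(e^{-c'/\delta^2})$. The remaining convolution in $s$ is bounded on $L^1$. ∎

The proof has five steps. Steps I–III build a family of models, Step IV selects one whose source signals are exponentially small, and Step V applies the two-point method. Put $\rho=\kappa\delta^\alpha$, where the constant $\kappa\in(0,1]$ is chosen in Step V.

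**Step I: Separating the sources.** Factor $p_u(v)=p_u^{(1)}(t)\,p_u^{(2)}(s)$. The source factors $p_u^{(2)}$ are distinct. So there is a line, with direction $e\in\mathbb R^{\ell-1}$, on which their logarithms have pairwise nonconstant differences. On this line the factors are strictly ordered by growth at infinity, and hence are linearly independent. They are analytic, so their Wronskian $\mathrm{Wr}(s)$ in direction $e$ is nonzero on some closed cube $\Omega'$.

Define the $m\times m$ matrix $\Xi_{uj}(s)=p_u^{(2)}(s+\rho je)$. Taking successive differences of columns gives
$$\det\Xi=\rho^{m(m-1)/2}\big(\mathrm{Wr}(s)+O(\rho)\big).$$
By Cramer's rule,
$$\|\Xi^{-1}\|_{C^\alpha(\Omega')}\le C\delta^{-d}\tag{3}$$
for an integer $d\ge0$ depending only on $m$ and $\alpha$. Fix
$$M=2d+\alpha(k+1)+5,\qquad \Omega=[-1,1]\times\Omega',$$
and take $L$ from Lemma A.1.

**Step II: Realizing $L$ by displacements.** Let $a$ range over the grid $\{0,\dots,M\}^\ell$. For vectors $\zeta_a\in\mathbb R^\ell$, define
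$$\Gamma_\gamma(\zeta)=\frac1{\gamma!}\sum_a\big[(a+\zeta_a)^\gamma-a^\gamma\big],\qquad1\le|\gamma|\le M.$$
The derivative of $\Gamma$ at zero is onto. Otherwise, a nonconstant polynomial of degree at most $M$ would have zero gradient on the whole grid, which is impossible. So $\Gamma$ has a smooth local right inverse sending zero to zero.

Multiply $L$ by a small constant, and put $c_\gamma=0$ for $|\gamma|>k$. The right inverse gives smooth fields $\zeta_a(n)$ with
$$\Gamma_\gamma(\zeta(n))=\rho^{k-|\gamma|}c_\gamma(n).$$
They are supported in a fixed compact subset of the interior of $\Omega$. They are bounded in every $C^r$, uniformly in $\rho\le1$. Set
$$\Phi_a=\mathrm{id}+\rho(a+\zeta_a),\qquad\bar\Phi_a=\mathrm{id}+\rho a.$$

For a vector field $X$ bounded in every $C^r$, the density $(\mathrm{id}+\lambda X)_\#p_u$ is jointly smooth in $v$ and small $\lambda$. Integrating against test functions shows that its $j$-th Taylor coefficient in $\lambda$ is $\sum_{|\gamma|=j}(-\partial)^\gamma(X^\gamma p_u)/\gamma!$. Expand to order $M$ with $X$ held fixed, and evaluate at $\lambda=\rho$. For $u=0,\dots,m$, this gives
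$$\sum_a\big[(\Phi_a)_\#p_u-(\bar\Phi_a)_\#p_u\big]=\rho^kLp_u+r_u,\qquad\|r_u\|_{C^\alpha}\le C\rho^{M+1}.\tag{4}$$
The remainder is supported inside $\Omega$ and has integral zero. Using fixed bump functions, split it into $\ell$ terms, the $i$-th of which integrates to zero along every line in direction $i$. Integrating these terms gives $r_u=\operatorname{div}V_u'$, with $V_u'$ supported in $\Omega$ and $\|V_u'\|_{C^\alpha}\le C\rho^{M+1}$.

**Step III: Assembling the model.** We add correcting maps indexed by $i\le\ell$ and $j\le m$. Let $\mathbf e_i$ be the standard basis of $\mathbb R^\ell$. Given functions $\theta_{ij}$ with small $C^\alpha$ norm, define
$$\Phi_{ij}^{-1}(v)=v+\rho j(0,e)+\theta_{ij}(v)\mathbf e_i,\qquad\bar\Phi_{ij}^{-1}(v)=v+\rho j(0,e).$$

Let $\iota$ range over all indices $a$ and $(i,j)$. Choose smooth $2\pi$-periodic functions $G_\iota,\bar G_\iota$ of mean one. Choose smooth periodic cutoffs $\chi_\iota,\bar\chi_\iota$ equal to one on their respective supports. Arrange that all the cutoffs have pairwise disjoint supports. Evaluating these periodic functions at $t/\delta$, set
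$$F=\mathrm{id}+\sum_\iota\big[\chi_\iota(\Phi_\iota-\mathrm{id})+\bar\chi_\iota(\bar\Phi_\iota-\mathrm{id})\big],\qquad b=\rho\sum_\iota(G_\iota-\bar G_\iota).\tag{5}$$
Then $\nu_u:=\rho^{-1}F_\#(bp_u)$ equals
$$\sum_\iota\big[(\Phi_\iota)_\#(G_\iota p_u)-(\bar\Phi_\iota)_\#(G_\iota p_u)\big]+Z_u,\qquad Z_u=\sum_\iota(\bar\Phi_\iota)_\#\big((G_\iota-\bar G_\iota)p_u\big).$$

For $\iota=a$, write $G_a=1+(G_a-1)$. The constant parts sum to (4). For the other part, let $\Phi^\lambda=\mathrm{id}+\rho(a+\lambda\zeta_a)$ and $\mu=(G_a-1)p_u$. Differentiating in $\lambda$ gives
$$(\Phi_a)_\#\mu-(\bar\Phi_a)_\#\mu=-\operatorname{div}\int_0^1(\Phi^\lambda)_\#(\rho\zeta_a\mu)\,d\lambda.$$
Since $\rho\le\delta$, the map $((\Phi^\lambda)^{-1}-\mathrm{id})/\delta$ is bounded in every $C^r$. Expanding $G_a-1$ in a Fourier series therefore writes the sum of these parts as $\operatorname{div}V_u''$, where
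$$V_u''=\sum_{l\ne0}V_{u,l}''(v)\,e^{\sqrt{-1}\,lt/\delta},\qquad\operatorname{supp}V_{u,l}''\subset\Omega,\qquad\|V_{u,l}''\|_{C^r}\le C_r\,l^{-2}\ \text{ for all }r.\tag{6}$$

For $\iota=(i,j)$, the Jacobian determinant of $\Phi_{ij}^{-1}$ is $1+\partial_i\theta_{ij}$. The terms with a given $i$ thus sum to $\partial_iU_{ui}$, where
$$U_{ui}(v)=\sum_j\int_0^{\theta_{ij}(v)}(G_{ij}p_u)\big(v+\rho j(0,e)+\lambda\mathbf e_i\big)\,d\lambda.$$
Write $V_{ui}$ for the $i$-th component of $V_u'+V_u''$. We have the exact identity
$$\nu_u=\rho^kLp_u+\sum_i\partial_i(V_{ui}+U_{ui})+Z_u,\qquad u=0,\dots,m.\tag{7}$$

**Step IV: Hiding the source signals.** Fix $i$ and drop it from $V_{ui}$, $U_{ui}$, $\theta_{ij}$ and $G_{ij}$. In this step $u\ge1$.

Let $\Pi(t)=\prod_{u=1}^mp_u^{(1)}(t)$. Choose $\beta>0$ such that $1/\Pi$ and its derivatives up to order $\alpha$ are $O(e^{\beta t^2/2})$. On $C^\alpha$ functions supported in $\mathbb R\times\Omega'$, use the complete norm
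$$\|Y\|_{(\beta)}=\max_{|\gamma|\le\alpha}\ \sup_v\,e^{\beta t^2}|\partial^\gamma Y(v)|.$$
Let $K*$ denote convolution in $t$ with
$$K(t)=e^{-3\beta t^2}\,\frac{\sin(t/(2\delta))}{\pi t}.$$
For a standard normal variable $\mathsf Z$, we have $\mathcal FK(\xi)=\Pr\big(|\xi+\sqrt{6\beta}\,\mathsf Z|\le1/(2\delta)\big)$. Hence
$$1-\mathcal FK\le Ce^{-c/\delta^2}\ \text{ on }|\xi|\le\tfrac1{4\delta},\qquad\mathcal FK\le e^{-c\xi^2}\ \text{ on }|\xi|\ge\tfrac5{8\delta}.\tag{8}$$
Convolving Gaussian envelopes also gives
$$\|K*Y\|_{(\beta)}\le C\delta^{-1}\|Y\|_{(3\beta/2)}.\tag{9}$$

We first show that
$$\|K*(V_u/\Pi)\|_{(\beta)}\le C\delta^M.\tag{10}$$
For the part $V_u'$, this follows from (9). For $V_u''$, integration by parts in (6) shows that $\mathcal F\partial^\gamma(V_u''/\Pi)$ is negligible on $|\xi|\le5/(8\delta)$. By (8), $\partial^\gamma K*(V_u''/\Pi)$ is then uniformly negligible. It is also at most $\delta^{-C}e^{-2\beta t^2}$, because $V_u''$ is supported in $|t|\le1$. The geometric mean of these two bounds gives (10).

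Parametrize the corrections by $w=(w_1,\dots,w_m)$ through
$$\theta_j=\sum_u(\Xi^{-1})_{ju}\,\frac{\Pi}{p_u^{(1)}}\,w_u.\tag{11}$$
By (3), $\|\theta\|_{(\beta)}\le C\delta^{-d}\|w\|_{(\beta)}$. Taylor's formula gives
$$U_u=\Pi w_u+\sum_j(G_j-1)\,\theta_j\,p_u^{(1)}\,\Xi_{uj}+Q_u(w),$$
where
$$Q_u(w)=\sum_j\theta_j^2\int_0^1(1-\lambda)\,\partial_i(G_jp_u)\big(v+\rho j(0,e)+\lambda\theta_j\mathbf e_i\big)\,d\lambda.$$
For $\|\theta\|_{C^\alpha}\le1$, the last integral has $C^\alpha$ norm $O(\delta^{-\alpha-1})$. As a map of $\theta\in C^\alpha$, it has Lipschitz constant $O(\delta^{-\alpha-2})$. The factor $\theta_j^2$ has envelope $e^{-2\beta t^2}$, which absorbs $1/\Pi$. Thus, on the ball $\|w\|_{(\beta)}\le\delta^{M-1}$,
$$\|(Q_u(w)-Q_u(\tilde w))/\Pi\|_{(3\beta/2)}\le C\delta^{M-2d-\alpha-3}\|w-\tilde w\|_{(\beta)}.$$

Put $Y_u(w)=(V_u+Q_u(w))/\Pi$. By (9), (10) and the choice of $M$, the map $w\mapsto-K*Y(w)$ sends zero to $O(\delta^M)$ and has Lipschitz constant $o(1)$ on this ball. It is therefore a contraction of the ball into itself. At its fixed point,
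$$\|\theta\|_{(\beta)}\le C\delta^{M-1-d}=o(\rho^k),\tag{12}$$
and
$$V_u+U_u=\Pi\,(Y_u-K*Y_u)+\sum_j(G_j-1)\,\theta_j\,p_u^{(1)}\,\Xi_{uj}.\tag{13}$$

All terms in (13) are moderate. The first is small on $|\xi|\le1/(8\delta)$, by (8) and Lemma A.2(a). For the second, $w=-K*Y$ is small on $|\xi|\ge5/(8\delta)$. By (11), each $\theta_jp_u^{(1)}\Xi_{uj}$ is a sum of components of $w$, multiplied by fixed Gaussians in $t$ and by functions of $s$ of size $O(\delta^{-d})$. Lemma A.2(a) and (b) show that the second term is also small on $|\xi|\le1/(8\delta)$. So is $Z_u$, by Lemma A.2(b).

Carry out this construction for each $i$. Since $Lp_u=0$, identity (7) and Lemma A.2(c) give
$$\|\tau_u\|_1=\rho\,\|\varphi*\nu_u\|_1\le Ce^{-c/\delta^2},\qquad u=1,\dots,m.\tag{14}$$

**Step V: The target signal and the testing bound.** Let $\psi=\varphi*\operatorname{sign}(\varphi*Lp_0)$. This fixed function has bounded derivatives of every order. Moreover $\int\psi\,Lp_0=\|\varphi*Lp_0\|_1>0$, because Gaussian convolution is injective.

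Integrate (7), with $u=0$, against $\psi$. The oscillating terms $V_0''$ and $Z_0$ contribute negligible amounts, by integration by parts. The term $V_0'$ contributes $O(\rho^{M+1})$. The terms $U_{0i}$ contribute $o(\rho^k)$, by (12). Therefore
$$\|\tau_0\|_1\ge\rho\int\psi\,\nu_0\ge c\rho^{k+1}.\tag{15}$$

For small $\delta$, each map $\Phi_\iota,\bar\Phi_\iota$ is within $C\rho$ of the identity in $C^\alpha$, with $C$ independent of $\kappa$. By (5),
$$\|F-\mathrm{id}\|_{C^\alpha}+\|b\|_{C^\alpha}\le C\rho\delta^{-\alpha}=C\kappa.$$
Fix $\kappa$ small. Then $F$ is a global diffeomorphism, and both $(F,b)$ and $(F,-b)$ belong to $\mathcal M$.

These two models have the same mixing, design and unlabeled laws, and $b$ depends only on $n_1$. The total variation distance between their data laws is at most $N\sum_{u\ge1}\|\tau_u\|_1$. By (14), it is at most $1/2$ when $\delta=c'/\sqrt{\log N}$ with $c'$ small and $N$ large.

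By (2), the excess risks of any classifier under the two models sum to $\|\tau_0\|_1$. Integrate this identity against the common part of the two data laws. Under one of the models, the expected excess risk is at least $\|\tau_0\|_1/4$. Now (15) completes the proof. ∎

### A.2 The Proof of Proposition 4.2

In this subsection, $\rho=\delta^\alpha$. The proposition follows from a stability estimate.

**Lemma A.3.** *Let $\eta$ and $k$ be as in Proposition 4.2. Suppose that the signatures of two models $(\eta,F,b)$ and $(\hat\eta,\hat F,\hat b)$ in $\Theta\times\mathcal M$ are within $3e^{-\sigma^2/(4\delta^2)}$ of each other. Then $\|\tau_0-\hat\tau_0\|_1\le C\rho^{k+1}$, uniformly in $F,b,\hat\eta,\hat F,\hat b$.*

To deduce the proposition, note that $e^{\sigma^2|\xi|^2}\le N^{1/2}$ on $|\xi|\le1/\delta$. The estimated signature thus has mean squared error $O(\delta^{-\ell}N^{-1/2})$. Its error is at most $N^{-1/8}$, except on an event of probability $O(\delta^{-\ell}N^{-1/4})$. Outside that event, the fitted and true signatures are within $3N^{-1/8}=3e^{-\sigma^2/(4\delta^2)}$. Finally, (2) gives $\mathcal E(\operatorname{sign}\hat\tau_0)\le\min\{1,\|\tau_0-\hat\tau_0\|_1\}$.

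We prove the lemma in four steps. Hats denote objects of the second model.

**Step I: Local moments.** Put
$$h=F^{-1},\qquad w_u=p_u/p_0,\qquad W_u=q_u/q_0=w_u\circ h.$$
The vectors $w$ and $W$ are indexed by $u=0,\dots,m$, so $w_0=W_0=1$.

Call $z$ *admissible* if $|z|\le R\sqrt{\log(1/\delta)}$. Every estimate below holds for each fixed $R$, uniformly over admissible $z$. The mixings are uniformly bi-Lipschitz and $\Theta$ is compact. Hence
$$\delta^C\le q_u(z)\le Ce^{-c|z|^2},\qquad q_u(v)\asymp q_u(z)\ \text{ for }|v-z|\le C\delta^{1/4},$$
and the same holds for $\hat q_u$. The Gaussian upper bound holds for all $z$, with constants independent of $R$.

Fix a nonnegative Schwartz function $K$ of integral one whose Fourier transform is supported in the unit ball. It is analytic, so it is positive almost everywhere. Let
$$K_z(v)=\delta^{-\ell}K((v-z)/\delta),\qquad U_z=\{v:|v-z|\le\delta^{1/2}\},$$
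and define
$$\langle X\rangle=\frac{\int_{U_z}K_zXq_0}{\int_{U_z}K_zq_0},\qquad\langle X\rangle^\wedge=\frac{\int_{U_z}K_zX\hat q_0}{\int_{U_z}K_zq_0}.$$

Let $Q$ be a polynomial in $v-z$ of bounded degree, with coefficients $O(\delta^{-C})$. The Fourier transform of $K_zQ$ is supported in $|\xi|\le1/\delta$ and has $L^2$ norm $O(\delta^{-C})$. The integral of $|K_zQ|$ outside $U_z$ is negligible. Plancherel's identity therefore gives
$$\langle QW_u\rangle\simeq\langle Q\hat W_u\rangle^\wedge\quad(u\ge0),\qquad\langle QgW_u\rangle\simeq\langle Q\hat g\hat W_u\rangle^\wedge\quad(u\ge1),\tag{16}$$
where $\simeq$ means equality up to a negligible error. Taking $Q=1$ shows that $\hat q_u(z)\asymp q_u(z)$. In particular, both brackets integrate against weights comparable to $K_z$.

Write $X=\mathcal O(\epsilon)$ if
$$|X(v)|\le C(1+|z|)^C(1+|v-z|/\delta)^C\epsilon\qquad\text{on }U_z.$$
For numbers, omit the factor involving $v$. If $X=\mathcal O(\epsilon)$, then both of its brackets are $\mathcal O(\epsilon)$.

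**Step II: First-order agreement.** We claim that
$$\hat W_u(z)/W_u(z)-1=\mathcal O(\rho),\qquad\hat g(z)-g(z)=\mathcal O(\rho).\tag{17}$$
Let $X=W_u/W_u(z)$ and $\hat X=\hat W_u/W_u(z)$. Let $P$ and $\hat P$ be their Taylor polynomials of degree $\alpha-1$ at $z$. Then $X-P$ and $\hat X-\hat P$ are $\mathcal O(\rho)$.

Put $\Delta=P-\hat P$, and let $\|\Delta\|$ be the norm of its coefficients in the variable $(v-z)/\delta$. Apply (16) first with index $0$ and $Q=\Delta\hat P$, and then with index $u$ and $Q=\Delta$. This gives
$$c\|\Delta\|^2\le\langle\Delta^2\rangle\simeq\langle\Delta P\rangle-\langle\Delta\hat P\rangle^\wedge\simeq\langle\Delta(P-X)\rangle-\langle\Delta(\hat P-\hat X)\rangle^\wedge=\mathcal O(\rho)\|\Delta\|.$$
Thus $\Delta(z)=\mathcal O(\rho)$, which is the first claim. For the second, repeat the argument with $X=g$, $\hat X=\hat g$, and weights $q_1,\hat q_1$ in place of $q_0,\hat q_0$. Since $R$ is arbitrary, (17) also holds at every point of $U_z$.

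**Step III: A combination that works for both models.** We show that there are polynomials $a_0\equiv1,a_1,\dots,a_m$, of the kind allowed in (16), such that
$$a\cdot W=\mathcal O(\rho^k),\qquad a\cdot\hat W=\mathcal O(\rho^k).\tag{18}$$
For $k=1$, let $-a_1$ be the Taylor polynomial of $1/W_1$ of degree $\alpha-1$ at $z$, and set the other source coefficients to zero. Then (18) follows from (17).

Let $k\ge2$. For $j\ge0$, let $\mathcal A_j$ consist of the smooth maps $A:\mathbb R^\ell\to\mathbb R^{m+1}$ such that
$$|\partial^\gamma A_u(n)|\le C_\gamma(1+|n|)^{C_\gamma}/w_u(n)\ \text{ for all }\gamma,\qquad A\cdot\partial^\gamma w\equiv0\ \text{ for }|\gamma|<j.$$
Differentiating the identities shows that $\partial_i\mathcal A_j\subset\mathcal A_{j-1}$ for $j\ge1$.

There is an $A\in\mathcal A_k$ with $A_0\equiv1$. Indeed, by (V$_k$) and the Leibniz rule, the polynomial matrix $J=(\partial^\gamma w_u/w_u)_{|\gamma|<k,\,u\ge1}$ has full row rank everywhere. Set
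$$(A_uw_u)_{u\ge1}=-J^\top(JJ^\top)^{-1}\mathbf e,$$
where $\mathbf e$ is the unit vector at $\gamma=0$. A real polynomial without real zeros has absolute value at least $c(1+|n|)^{-C}$ (Hörmander, 1958). Applied to $\det JJ^\top$, this gives the required growth bounds.

By (A), the source log-ratios determine $T(n)$ affinely. So there is an affine map $\Lambda$ with $\Lambda(\log w(n))=n$. Define
$$\pi=\Lambda\circ\log\hat w,\qquad\tilde h=\pi\circ\hat h=\Lambda(\log\hat W).$$
The map $\pi$ is quadratic with bounded coefficients. By (17),
$$\tilde h-h=\mathcal O(\rho),\qquad\hat W_u\asymp w_u(\tilde h).\tag{19}$$

For $A\in\mathcal A_j$, put $e_A=A(\tilde h)\cdot\hat W$. We prove by induction on $j$ that
$$e_A(z)=\mathcal O(\rho^j)\quad\text{at every admissible }z,\tag{20}$$
with constants depending on $A$. The case $j=0$ follows from (19).

Let $j\ge1$. Let $H$ be the Taylor polynomial of $h$ of degree $\alpha-1$ at $z$. Let $a_u$ be the Taylor polynomial of $A_u\circ H$ of degree $\alpha j-1$ at $z$. On $U_z$, the maps $H$, $h$ and $\tilde h$ stay within $C\delta^{1/2}$ of $h(z)$ and differ from one another by $\mathcal O(\rho)$. Also, $(a_u-A_u\circ H)W_u=\mathcal O(\rho^j)$.

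Expand $w(h)$ about $H$. The terms of order below $j$ vanish against $A(H)$, so
$$a\cdot W=\mathcal O(\rho^j).\tag{21}$$
For the second model, expand $A(H)$ about $\tilde h$. The induction hypothesis applies to $\partial^\gamma A\in\mathcal A_{j-|\gamma|}$ for $\gamma\ne0$, so
$$a\cdot\hat W=\sum_{|\gamma|<j}\frac{(H-\tilde h)^\gamma}{\gamma!}\,e_{\partial^\gamma A}+\mathcal O(\rho^j)=e_A+\mathcal O(\rho^j).\tag{22}$$
Combining (16), (21) and (22) gives
$$\langle e_A\rangle^\wedge=\mathcal O(\rho^j)\quad\text{at every admissible center}.\tag{23}$$

It remains to pass from averages to values. Write $e_A=E\circ\hat h$, where $E=(A\circ\pi)\cdot\hat w$ is smooth. Put $r=\delta^{1/4}$. By (19), every derivative of $E$ is $\mathcal O(1)$ on the ball of radius $2r$ about $\hat h(z)$. On that ball, $E$ is therefore within $\mathcal O(\rho^j)$ of its Taylor polynomial $E^*$ of degree $4\alpha j$.

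Let $S$ be the maximum of $|E^*|$ on the concentric ball of radius $r$, attained at $n^*$. By equivalence of norms on polynomials, $|\nabla E^*|\le CS/r$ on the larger ball. Apply (23) at the center $z^*=\hat F(n^*)$, which is within $Cr$ of $z$. On $U_{z^*}$ we have $|\hat h-n^*|\le C\delta^{1/2}$, and $\langle1\rangle^\wedge\simeq1$. Hence
$$S\le C\delta^{1/4}S+\mathcal O(\rho^j).$$
So $S=\mathcal O(\rho^j)$, which proves (20).

Now take $j=k$ and the map $A$ with $A_0\equiv1$. Equations (20)–(22) give (18).

**Step IV: Multiplying the errors.** Let $P$ be the Taylor polynomial of $g$ of degree $\alpha-1$ at $z$. By (17), both $g-P$ and $\hat g-P$ are $\mathcal O(\rho)$. For a polynomial $Q$ in $v-z$ of bounded degree and with bounded coefficients, (16) and (18) give
$$\langle Qg\rangle-\langle Q\hat g\rangle^\wedge\simeq\langle Q(g-P)\,a\cdot W\rangle-\langle Q(\hat g-P)\,a\cdot\hat W\rangle^\wedge=\mathcal O(\rho^{k+1}).\tag{24}$$
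Indeed, all terms containing $P$ cancel by the first part of (16). The source terms containing $g$ or $\hat g$ cancel by the second part.

Let $\psi=\varphi*\operatorname{sign}(\tau_0-\hat\tau_0)$. Its derivatives are bounded independently of the two models, and
$$\|\tau_0-\hat\tau_0\|_1=\int\psi\,(gq_0-\hat g\hat q_0).$$
Take $Q$ in (24) to be the Taylor polynomial of $\psi$ of degree $\alpha(k+1)-1$ at $z$. Up to a negligible error,
$$\Big|\int K_z\,\psi\,(gq_0-\hat g\hat q_0)\Big|\le C(1+|z|)^Cq_0(z)\,\rho^{k+1}.$$
Integrate over $z$, using $\int K_z(v)\,dz=1$. Admissible centers contribute $O(\rho^{k+1})$. By the Gaussian tails of $q_0,\hat q_0$ and the rapid decay of $K$, the other centers contribute $O(\delta^{cR^2})$ plus a negligible amount, with $c$ independent of $R$. Choosing $R$ large proves Lemma A.3, and with it the proposition. ∎

### A.3 The Proof of Proposition 4.3

Almost every design has distinct source laws of $(n_2,\dots,n_\ell)$. The condition on the target used in Lemma A.1 is a rank condition on polynomial matrices, so it is measurable in the design. Proposition 4.1 and Fubini's theorem give the lower bound for almost every design.

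For the upper bound, apply Proposition 4.2 with any compact $\Theta$ containing $\eta$. Nothing more is needed when $k=1$. When $k\ge2$, we have $m\ge2\ell+1$, so (A) holds almost everywhere.

Condition (V$_k$) fails exactly when there are $n\in\mathbb R^\ell$ and a unit vector $(c_\gamma)\in\mathbb R^{D_{k-1}}$ with
$$\sum_{|\gamma|<k}c_\gamma H_\gamma(n;\eta_u)=0,\qquad u=1,\dots,m.$$
For fixed $(n,c)$, each equation is a nontrivial polynomial condition on its own $\eta_u$, by (H). The semialgebraic set of solutions $(n,c,\eta_1,\dots,\eta_m)$ thus has dimension at most
$$\ell+(D_{k-1}-1)+m(2\ell-1)<2\ell m.$$
Its projection to the source parameters has measure zero. This proves the general statement.

Finally, $D_1+\ell=2\ell+1$, and $2\ell+1\le D_2-2$ whenever $\ell\ge3$. The case $m=2\ell+1$ is therefore the case $k=2$. ∎
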